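# Constraint Controlled Langevin Sampling: Sharp Rates with Finitely Many Particles in Discrete Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The constraint controlled Langevin method of Liu, Tong and Liu (2021) samples from the distribution that is closest to a target among those satisfying a moment constraint. Its linear convergence was proved for infinitely many particles, in continuous time, with one constraint and a small control coefficient $\alpha$. We remove these four restrictions for smooth problems, after capping the multiplier. Under a log-Sobolev inequality, and without convexity or weak interaction, the KL error per particle decreases linearly to $O(1/n+h^2)$, where $n$ is the number of particles and $h$ is the step size. Under strict complementarity, the exponent improves from $\alpha$ to any number below $\min(2\alpha,\rho_*)$, where $\rho_*$ is the log-Sobolev constant near the solution. Examples show that the exponent and both error terms are optimal, and that the cap cannot be dropped.

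## 1 Introduction

Fairness and safety requirements in Bayesian inference often take the form of bounds on expectations. Given a density $p_0^*$ on $\mathbb R^d$ and a function $g:\mathbb R^d\to\mathbb R^m$, they lead to the problem

$$\min_q\ \mathrm{KL}(q\,\|\,p_0^*)\quad \text{s.t.}\quad \mathbb E_q[g_j]\le0,\quad j=1,\dots,m. \tag{1}$$

The solution $q^*$ belongs to the family $p_\lambda^*\propto p_0^*e^{-\lambda^\top g}$. Liu, Tong and Liu (2021) proposed running Langevin dynamics towards $p^*_{\lambda}$, with $\lambda$ recomputed at each moment so that any constraint violation decays at rate $\alpha$. Their Theorem 2.10 treats the mean-field flow $q_t$ with $m=1$. If a log-Sobolev inequality with constant $\rho$ holds along the flow and $\alpha\le\rho$, it gives

$$\mathrm{KL}(q_t\,\|\,q^*)\le e^{-\alpha t}\,\mathrm{KL}(q_0\,\|\,q^*). \tag{2}$$

They left guarantees for finitely many particles and discrete time open.

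The difficulty is that the multiplier then becomes a function of all the particles. It is random and possibly discontinuous, so there is no fixed tilt whose log-Sobolev inequality can be applied. The interaction need not be weak, and the drift of the particle system is generally not a gradient.

**Our Contribution** i) We prove a last-iterate bound for the particle algorithm for every $m$ and every $\alpha>0$, with constants polynomial in the problem parameters (Theorem 2.6). The main tool is a log-Sobolev inequality whose tilt depends on the configuration (Lemma A.2). ii) We obtain the sharp exponent $\min(2\alpha,\rho_*)$, which improves on (2) even in the mean-field limit (Theorem 2.7). iii) We give matching lower bounds (Section 3).

**Overview of the Main Algorithm** Write $\nabla g$ for the $d\times m$ matrix of gradients and $\hat q_k$ for the empirical measure of the particles $\{\theta_{i,k}\}_{i=1}^n$. With independent standard Gaussian vectors $\xi_{i,k}$, the iteration is

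$$\theta_{i,k+1}=\theta_{i,k}+h\big(\nabla\log p_0^*(\theta_{i,k})-\nabla g(\theta_{i,k})\lambda_k\big)+\sqrt{2h}\,\xi_{i,k}, \tag{3}$$

$$\lambda_k=\underset{\lambda\in[0,\Lambda]^m}{\arg\max}\ \mathbb E_{\hat q_k}\Big[\lambda^\top\big(\alpha g+\nabla g^\top\nabla\log p_0^*+\Delta g\big)-\tfrac12|\nabla g\,\lambda|^2\Big]. \tag{4}$$

Ties are broken by least norm. For $m=1$, this is formula (7) of Liu, Tong and Liu truncated at $\Lambda$. The cap is the only change to their algorithm.

## 2 Main Results

Section 2.1 states the assumptions. Section 2.2 constructs a Lyapunov function in the mean-field setting, and Section 2.3 treats the particle algorithm. All proofs are in Appendix A.

### 2.1 Review on Tilted Distributions

**Assumption 2.1.** *There is $\lambda^*\in[0,\Lambda]^m$ such that $q^*=p^*_{\lambda^*}$ satisfies $c:=\mathbb E_{q^*}[g]\le0$ and $c^\top\lambda^*=0$.*

These are the KKT conditions of (1), together with the requirement that the cap is large enough. If some $q^\dagger$ has $\mathbb E_{q^\dagger}[g_j]\le-s<0$ for all $j$, any $\Lambda\ge\mathrm{KL}(q^\dagger\|p_0^*)/s$ suffices.

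**Assumption 2.2.** *There are $\rho,v>0$ such that, for all $\lambda\in[0,\Lambda]^m$, $p_\lambda^*$ is a probability density, $\mathrm{cov}_{p_\lambda^*}[g]\succeq vI$, and*

$$\rho\,\mathrm{KL}(q\,\|\,p_\lambda^*)\le \mathrm I(q\,\|\,p^*_\lambda):=\mathbb E_q|\nabla\log(q/p_\lambda^*)|^2\quad\text{for all }q. \tag{5}$$

By the Bakry–Émery and Holley–Stroock criteria, (5) holds if $-\log p_0^*$ is strongly convex and each $g_j$ is convex, both up to bounded perturbations. By compactness, the covariance bound holds whenever no nontrivial linear combination of the $g_j$ is constant. The empirical matrix $\mathbb E_{\hat q_k}[\nabla g^\top\nabla g]$ is allowed to be singular.

**Assumption 2.3.** *The functions $\log p_0^*$ and $g_j$ are $C^4$, and their derivatives of orders two to four have operator norm at most $L$. Also $|\nabla g_j|\le L$ at the mean of $q^*$.*

This covers quadratic constraints such as $g(\theta)=|\theta|^2-1$.

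Let $K=[0,\Lambda]^m-\lambda^*$. Then $0\in K$, and $y^\top c\le0$ for all $y\in K$. The function $A(y)=\log\mathbb E_{q^*}e^{-y^\top(g-c)}$ satisfies $A(0)=0$, $\nabla A(0)=0$, and $\nabla^2A\succeq vI$ on $K$. Therefore

$$\log\frac{q^*}{p^*_{\lambda^*+y}}=y^\top(g-c)+A(y)\ \ge\ \ell(y,g),\qquad \ell(y,G):=y^\top(G-c)+\tfrac v2|y|^2. \tag{6}$$

We say that *strict complementarity* holds if, for each $j$, either $0<\lambda_j^*<\Lambda$ or $c_j<0$.

### 2.2 A Lyapunov Function for Every Control Coefficient

We add a smooth penalty to the KL divergence. For $\beta>0$, let

$$\psi(G)=\max_{y\in K}\Big\{y^\top G-\frac{|y|^2}{2\beta}\Big\},\qquad \kappa(G)=\nabla\psi(G)=\Pi_K(\beta G), \tag{7}$$

where $\Pi_K$ is the projection onto $K$. For $\beta=0$, set $\psi=0$ and $\kappa=0$. In both cases $\kappa(c)=0$ and $0\le\psi(G)\le\kappa(G)^\top G\le\kappa(G)^\top(G-c)$.

Decay at rate $\sigma$ will follow from the inequality

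$$\sigma\ell(y,G)+\alpha(\kappa(G)-y)^\top G\ \ge\ \sigma\psi(G)\qquad\text{for all }y\in K. \tag{8}$$

Throughout, $r=\min(\alpha,\rho)$.

**Lemma 2.4.** *(a) If $\sigma=r$ and $\beta=(\alpha-r)/(rv)$, then (8) holds for all $G$.*

*(b) Under strict complementarity, for each $\sigma\in(0,2\alpha)$ there are $\beta,\tau>0$ such that (8) holds whenever $|G-c|\le\tau$.*

Part (a) already extends (2) to all $m$ and $\alpha$.

**Proposition 2.5.** *Suppose Assumptions 2.1 and 2.2 hold. Let $q_t$ solve $\partial_tq_t=\nabla\cdot(q_t\nabla\log(q_t/p^*_{\lambda_t}))$, with $\lambda_t$ given by (4) at $q_t$. Suppose the solution is regular enough to differentiate under the integral and integrate by parts. With $\beta$ as in Lemma 2.4(a), the quantity $E_t=\mathrm{KL}(q_t\|q^*)+\psi(\mathbb E_{q_t}[g])$ satisfies $E_t\le e^{-rt}E_0$.*

The theorems below do not rely on this proposition or on the existence of the flow.

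### 2.3 Convergence Analysis of the Particle Algorithm

We measure the error by

$$H_k=\frac1n\mathrm{KL}\big(\mathrm{Law}(\theta_{1,k},\dots,\theta_{n,k})\,\big\|\,(q^*)^{\otimes n}\big).$$

If the initial particles are exchangeable, superadditivity of entropy gives $\mathrm{KL}(\mathrm{Law}(\theta_{i,k})\|q^*)\le H_k$ for every $i$.

**Theorem 2.6.** *Suppose Assumptions 2.1–2.3 hold, $\alpha>0$, $\varepsilon\in(0,\frac12]$ and $H_0<\infty$. There are constants $C_0,C_1$, bounded by a universal polynomial in $d,m,L,\Lambda,\alpha,1/\alpha,1/\rho,1/v,1/\varepsilon$, such that for all $n\ge C_1$, $h\le1/C_1$ and $k\ge0$,*

$$H_k\le C_0\,e^{-(1-\varepsilon)\min(\alpha,\rho)\,kh}\,H_0+C_1\Big(\frac1n+h^2\Big). \tag{9}$$

*If $\alpha\le\rho$, one can take $C_0=1$. The multiplier and the constraint violation satisfy*

$$\mathbb E|\lambda_k-\lambda^*|^2+\mathbb E\min\big(1,|(\mathbb E_{\hat q_k}[g])_+|^2\big)\le C_1(H_k+1/n).$$

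In particular, if every $\lambda_j^*<\Lambda$, a late iteration hits the cap with probability $O(1/n+h^2)$.

**The Sharp Exponent** The constant $\rho$ is governed by the worst tilt in the box and can be exponentially small in $\Lambda$. Under strict complementarity, it does not limit the exponent. Let $\rho_*\ge\rho$ be the supremum of the constants for which (5) holds on some neighborhood of $\lambda^*$ in $[0,\Lambda]^m$. For bounded $g$, the Holley–Stroock criterion shows that $\rho_*$ is the log-Sobolev constant of $q^*$ itself.

**Theorem 2.7.** *Suppose Assumptions 2.1–2.3 and strict complementarity hold. Let the initial particles be independent with law $q_0$, where $R:=\log\int q_0^2/q^*<\infty$. For every $0<\gamma<\min(2\alpha,\rho_*)$ there is $C_2$, independent of $n,h,k$, such that for all $n\ge C_2$, $h\le1/C_2$ and $k\ge0$,*

$$H_k\le C_2\Big(e^{-\gamma kh}+\frac1n+h^2\Big). \tag{10}$$

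Let $n\to\infty$, $h\to0$ and $kh\to t$. By lower semicontinuity, every weak limit $q_t$ of the one-particle law satisfies $\mathrm{KL}(q_t\|q^*)\le C_2e^{-\gamma t}$. For $\alpha\le\rho_*/2$, this doubles the exponent in (2), up to an arbitrarily small loss.

## 3 Examples

**Optimality of the Rates** Take $d=2$, $m=1$, $\Lambda=2$, $g(\theta)=\theta^1$ and $p_0^*=\mathcal N((\lambda^*,0),I)$, with $\lambda^*\in\{0,1\}$. Assumptions 2.1–2.3 hold with $q^*=\mathcal N(0,I)$ and $\rho=\rho_*=2$.

**Proposition 3.1.** *(a) Let $\lambda^*=0$, $\alpha=2$ and $h\le\frac12$, and start from $(q^*)^{\otimes n}$. Then*

$$\liminf_{k\to\infty}\mathrm{KL}(\mathrm{Law}(\theta_{1,k})\,\|\,q^*)\ge\frac1{400}\Big(\frac1n+h^2\Big).$$

*(b) Let $\lambda^*=1$ and $\alpha>0$. There is a Gaussian $q_0$ with $R<\infty$ for which (10) fails for every $\gamma>\min(2\alpha,\rho_*)$ and every $C_2$.*

Thus the error term in Theorem 2.6 is optimal even for a single particle.

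**Necessity of the Cap** Take $d=m=1$, $p_0^*=\mathcal N(0,1)$ and $g(\theta)=\int_0^\theta e^{-t^4}dt$. Then $q^*=p_0^*$, and the assumptions hold for every finite $\Lambda$. The mean-field flow started at $q^*$ is stationary.

**Proposition 3.2.** *Run (3)–(4) on this problem with $\Lambda=\infty$, starting from $(q^*)^{\otimes n}$. Then $H_1=\infty$ for all $n$, $h$ and $\alpha>0$.*

## 4 Related Works, Limitations, Conclusion

**Related Works** The algorithm and the entropy computation behind (2) are due to Liu, Tong and Liu (2021). Eberle, Niethammer and Schlichting (2017) earlier used log-Sobolev inequalities for a Fokker–Planck equation with a prescribed first moment. Chamon, Karimi and Korba (2024) study primal-dual methods in discrete time. They prove sublinear bounds for averaged iterates under convexity and analyze a variant under a log-Sobolev inequality. Lempereur et al. (2026) use similar empirical multipliers for maximum entropy generation.

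The closest particle result we know is that of Assadek (2026), which treats one equality constraint in continuous time and allows nonlinear energies. Its uniform-in-time estimate requires strong convexity that dominates the interaction, and a Lipschitz multiplier. Its mean-square error is $n^{-2/d}$ for $d>4$. Theorem 2.6 needs neither condition and has order $1/n$ in every dimension. Our proof also covers an equality constraint, by giving its multiplier the range $[-\Lambda,\Lambda]$.

**Sources of the Techniques** The cap corresponds to the elastic mode of sequential quadratic programming, and $\psi$ is an augmented Lagrangian term (Nocedal & Wright, 2006). Allibhoy and Cortés (2024) use an exact penalty as a Lyapunov function for the analogous Euclidean flow. The auxiliary Gaussian variable in Lemma A.2 is inspired by IMS localization in spectral theory and by the measure decomposition of Bauerschmidt, Bodineau and Dagallier (2025), which concerns Gibbs measures.

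We control empirical averages by entropy as in Jabin and Wang (2018). The time interpolation follows Vempala and Wibisono (2019), with the second-order refinement of Mou et al. (2022). Lemma A.6 adapts the conditioning argument of Marton (1986).

**Limits and Future Directions** Compared with (2), the particle theorems require smoothness, nondegenerate constraints, and (5) on the whole box. We have not optimized the polynomial in Theorem 2.6, and we do not claim that $C_2$ is polynomial. The results do not cover the Stein variational version of the method. It would be interesting to know whether strict complementarity improves the one-particle KL error to $O(1/n^2+h^2)$.

# A Proofs

## A.1 Proofs for the mean-field flow

*Proof of Lemma 2.4.* (a) The left side of (8) equals

$$-r\,y^\top c+\alpha\kappa^\top G-\big[(\alpha-r)y^\top G-\tfrac{rv}2|y|^2\big].$$

The first term is nonnegative, the second is at least $\alpha\psi$, and the bracket is at most $(\alpha-r)\psi$.

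(b) Take $\beta=1+(\sigma-\alpha)^2/(\sigma v(2\alpha-\sigma))$. Since $K$ is a box, the left side of (8) minus the right side is a sum over coordinates.

If $0<\lambda_j^*<\Lambda$, then $c_j=0$, and $\kappa_j=\beta G_j$ for small $\tau$. The $j$-th term is

$$\tfrac{\sigma v}2y_j^2+(\sigma-\alpha)y_jG_j+(\alpha-\tfrac\sigma2)\beta G_j^2,$$

which is nonnegative by the choice of $\beta$.

If $c_j<0$, then $y_j\ge0$, and $\kappa_j=0$ for small $\tau$. The $j$-th term is at least $y_j[\sigma(G_j-c_j)-\alpha G_j]$, which is nonnegative for small $\tau$. $\square$

*Proof of Proposition 2.5.* Put $G=\mathbb E_{q_t}[g]$ and $\mu=\lambda_t-\lambda^*$. The gradient of the objective in (4) at $\lambda_t$ is $\dot G+\alpha G$. Optimality therefore gives $(\kappa-\mu)^\top(\dot G+\alpha G)\le0$. By (5), (6) and (8),

$$\dot E_t=-\mathrm I(q_t\|p^*_{\lambda_t})+(\kappa-\mu)^\top\dot G\le-r\,\mathrm{KL}(q_t\|q^*)-r\ell(\mu,G)-\alpha(\kappa-\mu)^\top G\le-rE_t.\qquad\square$$

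## A.2 Inequalities for the particle system

**Standard facts.** Inequality (5) passes to product measures with the same constant. It implies $\mathrm{var}(f)\le\frac2\rho\mathbb E|\nabla f|^2$, and $\mathbb P(|f-\mathbb Ef|>t)\le2e^{-\rho t^2/4}$ for 1-Lipschitz $f$ (Bakry et al., 2014, Chapter 5). We also use the entropy inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$.

**Conventions.** Fix $\eta\in(0,\frac14]$, put $\delta=\eta^2$, and assume

$$n\ge\eta^{-6},\qquad h\le\eta^4.$$

Until the proof of Theorem 2.7, $\beta$ is as in Lemma 2.4(a). The letter $C$ denotes constants polynomial in $d,m,L,\Lambda,\alpha,1/\alpha,1/\rho,1/v$. They never depend on $\eta,n,h$ or time.

Translate so that $q^*$ has mean zero. Let $V=-\log q^*$ and $\mathcal L=\Delta-\nabla V\cdot\nabla$. For $y\in K$, define

$$f_y=\alpha g+\mathcal Lg-\nabla g^\top\nabla g\,y.$$

Since $\mathbb E_{q^*}|\theta|^2\le2d/\rho$ and $\mathbb E_{q^*}\nabla V=0$, Assumption 2.3 gives

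$$|\nabla V|+|\nabla g|+|\nabla f_y|+|\nabla^2f_y|\le C(1+|\theta|).$$

The Poincaré inequality gives $\Gamma_*:=\mathbb E_{q^*}[\nabla g^\top\nabla g]\succeq\frac{\rho v}2I$. In particular, $v\le C$.

For $x=(x_1,\dots,x_n)\in\mathbb R^{nd}$, write $\bar f(x)=\frac1n\sum_if(x_i)$. Let $\langle a,b\rangle=\frac1n\sum_ia_i^\top b_i$, with norm $\|\cdot\|$. Single bars denote unnormalized Euclidean or Frobenius norms. Let $J(x)$ be the $nd\times m$ matrix with blocks $\nabla g(x_i)$, and put

$$\Gamma=\tfrac1nJ^\top J,\qquad M=1+\|x\|^2.$$

Then $\|Jy\|^2=y^\top\Gamma y\le CM|y|^2$. We collect the relevant centered statistics in

$$F=\big(g-c,\ \mathcal Lg,\ \nabla g^\top\nabla g-\Gamma_*,\ |\theta|^2-\mathbb E_{q^*}|\theta|^2\big),\qquad\Theta=\min(|\bar F|^2,|\bar F|).$$

Let $\mu(x)$ be the multiplier (4) at the configuration $x$, minus $\lambda^*$. For the analysis only, let $z(x)$ be the corresponding quantity when $\frac\delta2|\lambda-\lambda^*|^2$ is subtracted from the objective. Their optimality conditions are

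$$(y-\mu)^\top\bar f_\mu\le0,\qquad(y-z)^\top(\bar f_z-\delta z)\le0\qquad\text{for all }y\in K. \tag{11}$$

We abbreviate $\kappa(\bar g(x))$ to $\kappa$. Finally, with $\pi=(q^*)^{\otimes n}$, set

$$H(P)=\tfrac1n\mathrm{KL}(P\|\pi),\qquad\mathcal E(P)=H(P)+\mathbb E_P\psi(\bar g),\qquad\mathcal R(P)=\eta H(P)+\frac1{\eta^5n}.$$

**Lemma A.1.** *(a) For every law $P$, $\mathbb E_P\Theta\le C(H(P)+1/n)$.*

*(b) Each $\zeta\in\{\mu,z,\kappa\}$ satisfies $|\zeta|\le C\min(1,|\bar F|)$.*

*(c) The maps $z,\kappa$ are locally Lipschitz, and $|\nabla z|^2+|\nabla\kappa|^2\le CM/(\delta^2n)$ almost everywhere.*

*(d) For configurations $x,x'$, let $S=\bar f_{\mu(x)}(x')-\bar f_{\mu(x)}(x)$. Then*

$$\|J(x')(z(x')-\mu(x))\|^2\le\delta|\mu(x)|^2+C\min(|S|^2/\delta,|S|).$$

*Proof.* (a) Each coordinate $F_j$ is centered under $q^*$ and bounded by $C(1+|\theta|^2)$. Its subexponential norm is thus at most $C$. Bernstein's inequality gives $\pi(|\bar F_j|>t)\le2e^{-n\min(t^2,t)/C}$. Hence $U_j=n\min(\bar F_j^2,|\bar F_j|)/C$ satisfies $\mathbb E_\pi e^{U_j/2}\le3$. The entropy inequality gives $\mathbb E_PU_j\le2nH(P)+2\log3$, and $\Theta\le\frac Cn\sum_jU_j$.

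(b) For $\zeta\in\{\mu,z\}$, taking $y=0$ in (11) gives $\zeta^\top\bar f_\zeta\ge0$. Since $\zeta^\top c\le0$ and $K$ is bounded,

$$\tfrac{\rho v}2|\zeta|^2\le\zeta^\top\Gamma_*\zeta\le\zeta^\top\big[\alpha(\bar g-c)+\overline{\mathcal Lg}+(\Gamma_*-\Gamma)\zeta\big]\le C|\zeta||\bar F|.$$

Also $|\kappa|\le\beta|\bar g-c|$, and all three vectors lie in $K$.

(c) Let $z=z(x)$ and $z'=z(x')$. Test (11) for each against the other and add. Since $\Gamma(x')\succeq0$, we get $\delta|z'-z|\le|\bar f_z(x')-\bar f_z(x)|$. Now use $|\nabla\bar f_y|^2+|\nabla\bar g|^2\le CM/n$.

(d) Write $\mu=\mu(x)$, $z'=z(x')$ and $\zeta=\mu-z'$. By (11),

$$\zeta^\top\bar f_\mu(x)\ge0,\qquad\zeta^\top\big(\bar f_\mu(x')+\Gamma(x')\zeta-\delta z'\big)\le0.$$

Therefore

$$\zeta^\top\Gamma(x')\zeta\le\delta\zeta^\top z'-\zeta^\top S\le\tfrac\delta2|\mu|^2-\tfrac\delta2|\zeta|^2+|\zeta||S|.$$

The sum of the last two terms is at most $|S|^2/(2\delta)$, and also at most $C|S|$. $\square$

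Since $M\le C(1+|\bar F|)$, part (b) gives, for $\zeta\in\{\mu,z,\kappa\}$,

$$M|\zeta|^2+|\zeta||\bar g-c|+\psi(\bar g)\le C\Theta,\qquad M\le C(1+\Theta). \tag{12}$$

Part (a) and $n\ge\eta^{-6}$ then give

$$\eta\,\mathbb E_P\Theta+\frac{\mathbb E_PM}{\eta^5n}\le C\mathcal R(P). \tag{13}$$

In the next two lemmas, $P$ has finite entropy and Fisher information relative to $\pi$, and

$$u=\nabla\log(P/\pi),\qquad\mathcal D=\mathbb E_P\|u+Jz\|^2.$$

**Lemma A.2 (log-Sobolev inequality with a varying tilt).**

$$(1-2\eta)\mathcal D\ge r\big(H(P)+\mathbb E_P\ell(z,\bar g)\big)-C\mathcal R(P).$$

*Proof.* We condition on a noisy observation of the multiplier. This makes the tilt almost deterministic at a small cost in Fisher information.

Let $X\sim P$, let $Z\sim\mathcal N(0,I_m)$ be independent of $X$, and put

$$Y=z(X)+n^{-1/2}Z,\qquad y=\Pi_KY.$$

Then $|y-z(X)|\le n^{-1/2}|Z|$. The law $P_Y$ of $X$ given $Y$ has density proportional to $P(x)e^{-n|Y-z(x)|^2/2}$.

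Let $\pi_y=(p^*_{\lambda^*+y})^{\otimes n}$ and $\mathcal I_Y=\frac1n\mathrm I(P_Y\|\pi_y)$. Given $Y$, the measure $\pi_y$ is a fixed product measure. So (5) and (6) give

$$\mathcal I_Y\ge r\big(H(P_Y)+\mathbb E[\ell(y,\bar g)\mid Y]\big). \tag{14}$$

For the left side, at the point $X$ we have

$$\nabla\log(P_Y/\pi_y)=u+Jz+\big[J(y-z)+\sqrt n\,\nabla z\,Z\big].$$

By Lemma A.1(c), the bracket has $\mathbb E\|\cdot\|^2\le C\,\mathbb EM/(\delta^2n)$. The inequality $\|a+b\|^2\le(1+\eta)\|a\|^2+\frac2\eta\|b\|^2$ and (13) yield

$$\mathbb E\mathcal I_Y\le(1+\eta)\mathcal D+C\mathcal R.$$

For the right side, convexity of entropy gives $\mathbb EH(P_Y)\ge H(P)$. Convexity of $\ell$ in $y$ and Lemma A.1(b) give

$$\ell(y,\bar g)\ge\ell(z,\bar g)-Cn^{-1/2}|Z||\bar F|.$$

Considering $|\bar F|\le1$ and $|\bar F|>1$ separately shows that $n^{-1/2}|\bar F|\le\eta\Theta+1/(\eta n)$. Taking expectations in (14) therefore gives

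$$(1+\eta)\mathcal D\ge r\big(H(P)+\mathbb E\ell(z,\bar g)\big)-C\mathcal R.$$

Multiply by $(1-2\eta)/(1+\eta)\in[1-3\eta,1]$. Since $|\ell(z,\bar g)|\le C\Theta$, this changes the right side by at most $C\mathcal R$. $\square$

**Lemma A.3.** *For every vector field $w\in L^2(P)$,*

$$\mathbb E_P\langle u+J\kappa,\ w-u-Jz\rangle\le-r\mathcal E(P)-\eta\mathcal D+\eta^{-1}\mathbb E_P\|w\|^2+C\mathcal R(P).$$

*Proof.* With $\zeta=\kappa-z$, the left side equals

$$-\mathcal D-\mathbb E\langle J\zeta,u+Jz\rangle+\mathbb E\langle u+Jz+J\zeta,w\rangle.$$

By Young's inequality, (12) and (13), the last term is at most $\eta\mathcal D+\eta^{-1}\mathbb E\|w\|^2+C\mathcal R$.

The field $J\zeta$ is locally Lipschitz with linear growth, and its divergence has at most quadratic growth. As $P$ has finite second moment and Fisher information, we may integrate by parts:

$$-\mathbb E\langle J\zeta,u+Jz\rangle=\mathbb E\big[\zeta^\top(\bar f_z-\alpha\bar g)\big]+\tfrac1n\mathbb E\operatorname{tr}(J^\top\nabla\zeta).$$

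Lemma A.1(c) and $|J|^2\le CnM$ bound the trace term by $C\,\mathbb EM/(\delta n)\le C\mathcal R$. Taking $y=\kappa$ in (11) gives $\zeta^\top\bar f_z\le\delta\zeta^\top z\le C\delta\Theta$. The expression in the lemma is thus at most

$$-(1-\eta)\mathcal D-\alpha\mathbb E[(\kappa-z)^\top\bar g]+\eta^{-1}\mathbb E\|w\|^2+C\mathcal R.$$

Apply Lemma A.2, and then (8) with $y=z$ and $G=\bar g$. $\square$

## A.3 Proof of Theorem 2.6

Let $b=-\nabla V-J\mu$, with $\nabla V$ acting on each particle. Then $|b_i(x)|\le C(1+|x_i|)$. For $t=kh+s$ with $0\le s\le h$, interpolate the algorithm by

$$X_t=X^-+s\,b(X^-)+\sqrt2\,(W_t-W_{kh}),\qquad X^-=X_{kh},$$

where $W$ is a Brownian motion. A superscript minus denotes evaluation at $X^-$. Let $P_t$ be the law of $X_t$.

We use the following chain rule (Bogachev et al., 2015, Section 7.4; Ambrosio et al., 2008, Chapter 10). Suppose $dX_t=B_tdt+\sqrt2\,dW_t$, with $B$ adapted, $\mathbb E\int_0^T|B_t|^2dt<\infty$ and $H(P_0)<\infty$. Then the Fisher information of $P_t$ is integrable on $[0,T]$, and $P_t$ solves the continuity equation with velocity $\mathbb E[B_t|X_t]-\nabla\log P_t$. Moreover, $H(P_t)$ is absolutely continuous, and its derivative is the expected inner product of $u$ with this velocity.

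Since $\nabla\log P_t=u-\nabla V$ and $n\nabla[\psi(\bar g)]=J\kappa$, for almost every $t$ we have

$$\frac d{dt}\mathcal E(P_t)=\mathbb E\langle u+J\kappa,\ w-u-Jz\rangle,\qquad w=\mathbb E[T_1+T_2+T_3\mid X_t], \tag{15}$$

where

$$T_1=\nabla V(X_t)-\nabla V(X^-),\quad T_2=(J(X_t)-J^-)\mu^-,\quad T_3=J(X_t)(z(X_t)-\mu^-).$$

**Lemma A.4.** *With $\mathcal D$ evaluated at $P_t$,*

$$\mathbb E\|w\|^2\le Ch^2\mathcal D+C\eta^2\big(H(P_t)+H(P_{kh})\big)+C\eta^{-2}(1/n+h^2).$$

*Proof.* Write $X_t=X'+\sqrt{2s}\,\xi$, where $X'=X^-+sb^-$ and $\xi$ is a standard Gaussian vector independent of $X^-$.

*The term $T_1$.* Taylor's formula gives

$$\big|T_{1,i}-\nabla^2V(X_{t,i})\sqrt{2s}\,\xi_i\big|\le Cs(|\xi_i|^2+|b_i^-|).$$

Differentiating the Gaussian convolution gives $\mathbb E[\sqrt{2s}\,\xi\mid X_t]=-2s\nabla\log P_t(X_t)$. Hence

$$\mathbb E\big\|\mathbb E[T_1|X_t]\big\|^2\le Ch^2\big(\mathbb E\|u\|^2+\mathbb EM^-\big).$$

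By (12), $\mathbb E\|u\|^2\le2\mathcal D+C\,\mathbb E\Theta(X_t)$ and $M^-\le C(1+\Theta^-)$.

*The term $T_2$.* Since $\mathbb E[\|X_t-X^-\|^2\mid X^-]\le ChM^-$, (12) gives $\mathbb E\|T_2\|^2\le Ch\,\mathbb E\Theta^-$.

*The term $T_3$.* Apply Lemma A.1(d) with $x=X^-$ and $x'=X_t$. Given $X^-$, the vector $S$ is the average of the independent increments $f_{\mu^-}(X_{t,i})-f_{\mu^-}(X_i^-)$.

Split each increment at $X_i'$, and expand the Gaussian part to second order to estimate its mean. The bounds on $\nabla f_y$ and $\nabla^2f_y$ show that both the conditional mean and the conditional variance of the increment are bounded by $Ch(1+|X_i^-|^2)$. Thus

$$\mathbb E[|S|^2\mid X^-]\le C\big(h^2(M^-)^2+hM^-/n\big).$$

On $\{\Theta^-\le1\}$ we have $M^-\le C$, and we use the bound $|S|^2/\delta$. On $\{\Theta^->1\}$ we use the bound $|S|$, whose conditional mean is at most $C\sqrt h\,M^-\le C\delta\Theta^-$. This gives

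$$\mathbb E\|T_3\|^2\le C\delta\,\mathbb E\Theta^-+C\delta^{-1}(h^2+1/n).$$

Sum the three estimates and apply Lemma A.1(a). $\square$

**Lemma A.5.** *Let $e_t\ge0$ be absolutely continuous, $\chi_t\ge0$, $\sigma h\le1$ and $0\le8\nu\le\sigma$. Suppose $\dot e_t\le-\sigma e_t+\nu(e_t+e_{kh})+\chi_t$ almost everywhere on each interval $(kh,(k+1)h)$. Then, with $\sigma'=\sigma-4\nu$,*

$$e_t\le \exp(-\sigma't)\,e_0+3\int_0^t\exp(-\sigma'(t-s))\,\chi_s\,ds.$$

*Proof.* Within one step, $e_{kh+s}\le[\exp(-(\sigma-\nu)s)+\nu s]\,e_{kh}+\int_{kh}^{kh+s}\chi$. The bracket is at most $\exp(-(\sigma-\nu)s)(1+3\nu s)\le\exp(-\sigma's)$. Iterate, using $\exp(\sigma'h)\le3$. $\square$

*Proof of Theorem 2.6.* Insert Lemmas A.3 and A.4 into (15). The coefficient of $\mathcal D$ is $-\eta+Ch^2/\eta\le-\eta+C\eta^7$, which is nonpositive for $\eta\le1/C$. Therefore

$$\frac d{dt}\mathcal E(P_t)\le-r\mathcal E(P_t)+C\eta\big(\mathcal E(P_t)+\mathcal E(P_{kh})\big)+C\eta^{-5}(1/n+h^2). \tag{16}$$

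Choose $\eta=\varepsilon/C'$, with a polynomial constant $C'$ large enough that $4C\eta\le\varepsilon r$ and $rh\le1$. Lemma A.5 gives, for all $t\ge0$,

$$\mathcal E(P_t)\le e^{-(1-\varepsilon)rt}\mathcal E(P_0)+C\varepsilon^{-5}(1/n+h^2). \tag{17}$$

By (12) and Lemma A.1(a), $H\le\mathcal E\le C(H+1/n)$. If $\alpha\le\rho$, then $\mathcal E=H$. This proves (9). The last assertion of the theorem follows from Lemma A.1(a), (b) and $|(\bar g)_+|\le|\bar g-c|$. $\square$

## A.4 Proof of Theorem 2.7

We first show that, after a bounded time, the system is exponentially unlikely to be far from equilibrium.

**Lemma A.6.** *In the setting of Theorem 2.7, let $a_0\in(0,1]$. There is $C_3$ such that, for $n\ge C_3$, $h\le1/C_3$, $T\ge C_3$ and $a\ge a_0$,*

$$\mathbb P(\Theta(X_T)>a)\le e^{-na/C_3}.$$

*Proof.* We may assume that the event has positive probability, which we write as $e^{-n\Xi}$. Let $\mathbb Q$ be $\mathbb P$ conditioned on it, and let $Q_t$ be the law of $X_t$ under $\mathbb Q$. Then $\mathrm{KL}(\mathbb Q\|\mathbb P)=n\Xi$.

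Girsanov's theorem under finite entropy (Léonard, 2012) provides an adapted process $\varphi$, vanishing after $T$, and a $\mathbb Q$-Brownian motion $\tilde W$ such that

$$dX_t=(b^-+\varphi_t)\,dt+\sqrt2\,d\tilde W_t,\qquad\tfrac1n\mathrm{KL}(Q_0\|P_0)+\tfrac14\sum_kN_k\le\Xi,$$

where $N_k=\mathbb E_{\mathbb Q}\int_{kh}^{(k+1)h}\|\varphi_t\|^2dt$. The entropy inequality applied to $\log(P_0/\pi)$ gives $H(Q_0)\le2\Xi+R$.

Identity (15) holds for $Q_t$, with $w=\mathbb E_{\mathbb Q}[T_1+T_2+T_3+\varphi_t\mid X_t]$. A crude bound on $w$ now suffices. We have

$$\mathbb E_{\mathbb Q}\|X_t-X^-\|^2\le Ch(\mathbb E_{\mathbb Q}M^-+N_k).$$

Pathwise, $\|T_1\|^2+\|T_2\|^2\le C\|X_t-X^-\|^2$. By Lemma A.1(d), $\|T_3\|^2\le C(\delta+|S|)$, and the bound on $\nabla f_y$ gives

$$|S|\le C\big(\sqrt h\,M^-+h^{-1/2}\|X_t-X^-\|^2\big).$$

Since $\sqrt h\le\eta^2$, these estimates yield

$$\mathbb E_{\mathbb Q}\|w\|^2\le C\eta^2\big(1+H(Q_{kh})+N_k\big)+2\mathbb E_{\mathbb Q}\|\varphi_t\|^2.$$

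Apply Lemma A.3 to $Q_t$. For small $\eta$, Lemma A.5 then applies with $\sigma=r$, $\nu=C\eta$ and $\chi_t=C\eta(1+N_k)+\frac2\eta\mathbb E_{\mathbb Q}\|\varphi_t\|^2$. It gives

$$\mathcal E(Q_T)\le e^{-rT/2}\mathcal E(Q_0)+C\eta+C\Xi/\eta.$$

Under $\mathbb Q$ we have $\Theta(X_T)>a$. Lemma A.1(a) therefore implies

$$a\le C\big(Re^{-rT/2}+\eta+\Xi/\eta\big).$$

Choose $\eta$ small and $T$ large so that the first two terms contribute at most $a_0/2$. Then $\Xi\ge\eta a/(2C)$. $\square$

*Proof of Theorem 2.7.* Choose $\gamma<\sigma<\min(2\alpha,\rho_*)$, and take $\beta,\tau$ from Lemma 2.4(b). Decrease $\tau$ so that (5) holds with constant $\sigma$ whenever $|\lambda-\lambda^*|\le\tau$. From now on, $C$ may also depend on $\sigma,\beta,\tau,R$. Lemmas A.1 and A.4 remain valid for this $\beta$.

By Lemma A.1(b), there is $a_0\in(0,1]$, independent of $\eta$, such that $\Theta\le a_0$ implies $|z|\le\tau/2$ and $|\bar g-c|\le\tau$. Put

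$$\mathcal T(P)=\mathbb E_P[\Theta\,\mathbf 1_{\Theta>a_0}].$$

We claim that Lemma A.3 holds with $\sigma$ in place of $r$ and with an additional error $C\mathcal T(P)/\eta$. Only two steps of its proof change.

The first is (14). If $|y|\le\tau$, it holds with $\sigma$. If $|y|>\tau$, we instead use the log-Sobolev inequality of $\pi$:

$$\sigma H(P_Y)\le\tfrac1n\mathrm I(P_Y\|\pi)\le(1+\eta)\mathcal I_Y+\tfrac2\eta\mathbb E[\|Jy\|^2\mid Y].$$

Both $\|Jy\|^2$ and $\ell(y,\bar g)$ are at most $CM$. In either case, therefore,

$$(1+\eta)\mathcal I_Y\ge\sigma\big(H(P_Y)+\mathbb E[\ell(y,\bar g)\mid Y]\big)-\tfrac C\eta\mathbb E[M\mathbf 1_{|y|>\tau}\mid Y].$$

Since $\mathbf 1_{|y|>\tau}\le\mathbf 1_{\Theta>a_0}+4|Z|^2/(n\tau^2)$, the last term has expectation at most $C\mathcal T/\eta+C\mathcal R$. The proof of Lemma A.2 now continues as before, with $(1+\eta)^2$ in place of $1+\eta$.

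The second is the use of (8). It holds on $\{\Theta\le a_0\}$. Elsewhere it fails by at most $C\Theta$, by (12) and the inequality

$$(\kappa-z)^\top\bar g\ge-z^\top(\bar g-c).$$

This proves the claim.

Thus (16) holds with $\sigma$ in place of $r$ and with the extra term $C\mathcal T(P_t)/\eta$. Neither $X_t$ nor $\Theta$ depends on $\beta$ or $\eta$, so the earlier estimates still control this term. For $t\le C_3$, (17) and $H(P_0)\le R$ give $\mathcal T(P_t)\le C$. For $t\ge C_3$, Lemma A.6 gives

$$\mathcal T(P_t)\le a_0e^{-na_0/C_3}+\int_{a_0}^\infty e^{-na/C_3}da\le C_3/n.$$

Fix $\eta$ small enough that Lemma A.5 applies with $\sigma'\ge\gamma$. Its forcing term is at most a constant times $1/n+h^2+\mathbf 1_{t\le C_3}$, and (10) follows. $\square$

## A.5 Proofs for the examples

*Proof of Proposition 3.1.* Let $G_k=\mathbb E_{\hat q_k}[\theta^1]$, and let $\Pi$ be the projection onto $[0,2]$. Then

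$$\lambda_k=\Pi(\lambda^*+(\alpha-1)G_k),\qquad G_{k+1}=(1-h)G_k+h(\lambda^*-\lambda_k)+\sqrt{2h/n}\,\xi_k,$$

with standard Gaussian $\xi_k$. The second coordinates follow the unconstrained Langevin algorithm. Recall that KL divergence to $\mathcal N(0,I)$ is superadditive over coordinates and is at least half the squared mean.

(a) Let $\tilde G_k$ follow the same recursion, with the same noise and initial value but with $\lambda_k$ replaced by $0$. It is a centered Gaussian variable with variance at least $1/n$, so $\mathbb E\Pi(\tilde G_k)\ge0.15/\sqrt n$.

The difference $D_k=\tilde G_k-G_k$ satisfies $D_{k+1}=(1-h)D_k+h\lambda_k\ge0$. Since $\lambda_k=\Pi(G_k)\ge\Pi(\tilde G_k)-D_k$,

$$\mathbb ED_{k+1}\ge(1-2h)\mathbb ED_k+0.15\,h/\sqrt n.$$

By exchangeability, $\mathbb E\theta^1_{1,k}=-\mathbb ED_k$. Hence $\liminf_k|\mathbb E\theta_{1,k}^1|\ge0.075/\sqrt n$, and the first coordinate contributes at least $1/(400n)$.

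The second coordinate is centered Gaussian with variance tending to $s=(1-h/2)^{-1}$. It contributes $\frac12(s-1-\log s)\ge h^2/24$.

(b) Take $q_0=\mathcal N((a,a),I)$ with $a=1/(1+\alpha)$, and let $h\alpha\le1$. The recursion for $G_k$ is Lipschitz and its noise vanishes as $n\to\infty$. Since $|\alpha-1|a<1$, the projection is inactive along the noiseless recursion. Thus $G_k\to a(1-h\alpha)^k$ in $L^2$, and

$$\liminf_{n\to\infty}H_k\ge\tfrac{a^2}2\big[(1-h\alpha)^{2k}+(1-h)^{2k}\big].$$

Letting $h\to0$ with $kh=t$, (10) would give $\frac{a^2}2(e^{-2\alpha t}+e^{-2t})\le C_2e^{-\gamma t}$ for all $t$. This forces $\gamma\le\min(2\alpha,2)$. $\square$

*Proof of Proposition 3.2.* Consider the event that all initial particles lie in $[T,T+1]$. Its probability is at least $(2\pi)^{-n/2}e^{-n(T+1)^2/2}$. For large $T$, on this event

$$N:=\mathbb E_{\hat q_0}[\alpha g-\theta g'+g'']\ge\alpha g(1)/2,$$

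and so

$$\mathbb E_{\hat q_0}[(\lambda_0g')^2]=\frac{N^2}{\mathbb E_{\hat q_0}[(g')^2]}\ge\frac{\alpha^2g(1)^2}4e^{2T^4}.$$

Letting $T\to\infty$ shows that the constraint term in (3) has infinite second moment. The other terms are square integrable, so the first iterate has infinite second moment. By the entropy inequality, its KL divergence to a Gaussian measure is infinite. $\square$
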